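# A Proof by Relabeling of the Longitudinal Privacy of LOLOHA

Claude

*Autonomous unpublished manuscript*

## Abstract

LOLOHA is a protocol of Arcolezi, Pinzón, Palamidessi and Gambs [1] for monitoring frequencies under local differential privacy (LDP). Their main theorem states that its client is $g\epsilon_\infty$-LDP on the users' values, where $g$ is the size of the hash range. The original proof combines a single-report theorem, sequential composition and post-processing. We give a proof that uses none of the three. The theorem as stated follows in two sentences from the symmetry of the shuffle in its definition. That argument holds for every mechanism, so we also prove the guarantee the theorem is meant to express: with no shuffle at all, publishing every memoized response costs at most $g\epsilon_\infty$. This takes one change of variable in a finite sum. Finally, we show that the constant is optimal, and that the bound cannot extend to the reports of arbitrary pairs of sequences.

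## 1 Introduction

A server that receives fresh randomizations of the same value can average the noise away. RAPPOR [4] and $d$BitFlipPM [2] prevent this by **memoization**: the client randomizes each value once and stores the result. LOLOHA [1] first hashes the $k$ possible values into $g$ cells, so that it stores at most $g$ responses.

The central result of [1] is the corresponding privacy guarantee, [1, Theorem 3.5]. Its proof first shows that one memoized response is $\epsilon_\infty$-LDP. It then composes at most $g$ such responses and passes, by implicit post-processing, to the reports. That proof is already short, so the room for simplification lies in what it relies on.

**Main contributions.** Our proofs use only the definitions.

- We prove [1, Theorem 3.5] with no lemma and no computation, and with $0$ in place of $g\epsilon_\infty$ (Theorem 3.2(a)). The proof shows that the privacy definition, read literally, constrains no mechanism.
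- We therefore also prove the bound $g\epsilon_\infty$ without the shuffle. It holds for the client's whole memory (Theorem 3.2(b)), and for report streams of any length whose hashes repeat in the same pattern (Theorem 3.1). Both follow from a single relabeling.
- We show that these bounds are sharp and that the condition on patterns cannot be dropped (Propositions 3.3 and 3.4).

Comparing sequences with the same pattern is an idea of Ding, Kulkarni and Yekhanin [2]. Our change of variable is an instance of randomness alignment [10].

**Outline.** Section 2 recalls the definitions and the protocol. Section 3 contains the proofs, and Section 4 compares them with earlier ones. Section 5 reviews related work, and Section 6 concludes.

## 2 Preliminaries

**Notation.** We write $[1..g]=\{1,\dots,g\}$, with $g\ge2$. The domain $V$ has $k$ elements, and a user holds a sequence $\mathbf v=(v_1,\dots,v_\tau)\in V^\tau$. Functions act on sequences entry by entry.

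### 2.1 Local Differential Privacy

**Definition 2.1 ($\epsilon$-LDP).** For $\epsilon\ge0$, a mechanism $\mathcal M$ is $\epsilon$-LDP if
$$\Pr[\mathcal M(x)=y]\le e^{\epsilon}\Pr[\mathcal M(x')=y]$$
for all inputs $x,x'$ and all outputs $y$.

**Definition 2.2 (LDP on the users' values [1, Definition 3.2]).** Given a longitudinal memoizing mechanism $\mathcal M$, let $\mathcal M^\star$ take a permutation $\mathbf x$ of $V$, shuffle its entries, and run $\mathcal M$ on the shuffled sequence. Then $\mathcal M$ is $\epsilon$-LDP on the users' values if $\mathcal M^\star$ is $\epsilon$-LDP.

As usual, the shuffle is uniform, secret and independent of the coins of $\mathcal M$. The authors of [1] interpret this definition as the total budget spent once every value has been memoized. We prove their theorem both for the formal definition and for that interpretation.

### 2.2 The LOLOHA Client

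Generalized randomized response (GRR) [6, 9] with parameter $\epsilon$ on $[1..g]$ returns its input with probability $e^\epsilon/(e^\epsilon+g-1)$. It returns each other symbol with probability $1/(e^\epsilon+g-1)$.

Fix $0<\epsilon_1<\epsilon_\infty$ and put
$$a=e^{\epsilon_\infty},\qquad b=e^{\epsilon_{\rm IRR}}=\frac{e^{\epsilon_\infty+\epsilon_1}-1}{e^{\epsilon_\infty}-e^{\epsilon_1}}>1 .$$
The client [1, Algorithm 1] draws a hash function $\mathrm H:V\to[1..g]$ from a universal family, independently of the data, and sends it. At each time $t$ it takes two steps.

*Step 1. Permanent response.* If the cell $\mathrm H(v_t)$ has not been visited before, apply GRR with parameter $\epsilon_\infty$ to $\mathrm H(v_t)$ and store the response for that cell.

*Step 2. Instantaneous response.* Apply GRR with parameter $\epsilon_{\rm IRR}$ to the response stored for $\mathrm H(v_t)$, and send the result.

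Let $p_1=aq_1$ and $q_1$ be the two GRR probabilities of Step 1. Let $p_2=bq_2$ and $q_2$ be those of Step 2. The client's **memory** is the list of stored responses in order of creation.

## 3 Privacy of LOLOHA

### 3.1 Overview of the Proof

Fix $\mathrm H=h$ and an input $\mathbf v$. Let $S\subseteq[1..g]$ be the set of cells it visits, and let $w=|S|\le g$. As noted in [1, 2], the stored responses can be drawn in advance. They form a **table** $T:S\to[1..g]$. The probability $\mu(T)$ of a table is a product of $w$ factors, each equal to $p_1$ or $q_1$, so
$$q_1^{\,w}\le\mu(T)\le e^{w\epsilon_\infty}q_1^{\,w}. \tag{1}$$

The client feeds the sequence $T(h(\mathbf v))$ to Step 2. We write $R(\mathbf y\mid\mathbf z)$ for the probability that Step 2 turns $\mathbf z$ into $\mathbf y$, and $P_h(\mathbf y\mid\mathbf v)$ for the probability of the reports $\mathbf y$ given $\mathrm H=h$.

Let $\mathbf v'$ be another sequence of the same length, visiting the set $S'$. Following [2, Definition 2], we say that $\mathbf v$ and $\mathbf v'$ have the **same pattern under $h$** if $h(\mathbf v')=\pi(h(\mathbf v))$ for some bijection $\pi:S\to S'$. The proof moves $\pi$ from the input to the table.

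### 3.2 Client-Side Privacy Analysis

**Theorem 3.1 (Relabeling).** *Let $\mathbf v,\mathbf v'\in V^\tau$ have the same pattern under $h$, each visiting $w\le g$ cells. Then, for every $\mathbf y$,*
$$P_h(\mathbf y\mid\mathbf v')\le e^{w\epsilon_\infty}P_h(\mathbf y\mid\mathbf v).$$
*This holds for every $\tau$, and with any randomized map $R$ in place of Step 2.*

*Proof.* As $T$ ranges over the tables on $S'$, the composite $T\circ\pi$ ranges once over the tables on $S$. Moreover, $T(h(\mathbf v'))=(T\circ\pi)(h(\mathbf v))$. Hence, by (1),
$$
\begin{aligned}
P_h(\mathbf y\mid\mathbf v')&=\sum_T\mu(T)\,R\big(\mathbf y\mid T(h(\mathbf v'))\big)\\
&\le e^{w\epsilon_\infty}\sum_T\mu(T\circ\pi)\,R\big(\mathbf y\mid (T\circ\pi)(h(\mathbf v))\big)
=e^{w\epsilon_\infty}P_h(\mathbf y\mid\mathbf v).\qquad\square
\end{aligned}
$$

Part (a) of the next theorem is [1, Theorem 3.5]. Part (b) is its interpretation as a total budget.

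**Theorem 3.2 (Longitudinal privacy of LOLOHA).**

*(a) The LOLOHA client is $g\epsilon_\infty$-LDP on the users' values. It is even $0$-LDP on the users' values.*

*(b) Consider the mechanism that runs the client on a permutation of $V$, without shuffling, and publishes $\mathrm H$ and the whole memory. This mechanism is $g\epsilon_\infty$-LDP.*

*Proof.* (a) Shuffling any permutation of $V$ yields a uniformly random permutation of $V$. So the output of $\mathcal M^\star$, including $\mathrm H$, has the same distribution for every input.

(b) The distribution of $\mathrm H$ does not depend on the input, so fix $\mathrm H=h$. Delete from the input every entry whose cell was visited earlier. This does not change the memory, and what remains hashes to an enumeration of $h(V)$. Any two such sequences have the same pattern, and their memories are their reports when $R$ is the identity. Theorem 3.1 applies with $w=|h(V)|\le g$. $\square$

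The proof of (b) applies equally to any two sequences, of any lengths, that visit the same number $w$ of cells under $h$. Their memories are then indistinguishable up to a factor $e^{w\epsilon_\infty}$. This is the charge of $\epsilon_\infty$ per visited cell used in [1]. Universality of the hash family was never needed.

### 3.3 Optimality of the Guarantee

The proof of the main theorem is complete. We now check that the simplification loses nothing.

**Proposition 3.3 (The constant is sharp).** *Suppose that some surjective $h$ is drawn with positive probability. Then $g\epsilon_\infty$ cannot be lowered in Theorem 3.2(b). Nor can it be lowered, uniformly in $\tau$, in the case $w=g$ of Theorem 3.1 with LOLOHA's own Step 2.*

*Proof.* Take two permutations whose first $g$ entries hash to $(1,2,\dots,g)$ and $(2,\dots,g,1)$. Given $h$, the memory $(1,\dots,g)$ has probability $p_1^g$ under the first and $q_1^g$ under the second. The ratio is $e^{g\epsilon_\infty}$.

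Next, suppose that a value $v$ is reported $m$ times. Summing over its stored response, the probability that all $m$ reports equal $j$ is
$$
q_1q_2^{\,m}\cdot\begin{cases}ab^m+g-1,& j=h(v),\\ a+b^m+g-2,& j\ne h(v).\end{cases}\tag{2}
$$
Form $\mathbf v$ and $\mathbf v'$ by repeating $m$ times each of the first $g$ entries of the two permutations. These sequences have the same pattern. Distinct cells are independent, so for $\mathbf y=h(\mathbf v)$,
$$\frac{P_h(\mathbf y\mid\mathbf v)}{P_h(\mathbf y\mid\mathbf v')}=\left(\frac{ab^m+g-1}{a+b^m+g-2}\right)^{g}\xrightarrow[m\to\infty]{}a^g=e^{g\epsilon_\infty}.\qquad\square$$

**Proposition 3.4 (Patterns are not hidden).** *Fix $g,\epsilon_1,\epsilon_\infty$, and draw $\mathrm H$ uniformly from all functions $V\to[1..g]$. For every $\epsilon$ there is a $k$ such that the client, run on unshuffled permutations of $V$, is not $\epsilon$-LDP.*

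*Proof.* Let $k=3m$, and let $h$ equal $1$ on $2m$ values and $2$ on the others. Choose permutations $\mathbf x$ and $\mathbf x'$ that hash to $m$ copies of $(1,1,2)$ and of $(1,2,1)$, respectively. Put $\mathbf y=h(\mathbf x)$.

On input $\mathbf x$, the client reports $\mathbf y$ whenever no step changes a symbol. Thus $P_h(\mathbf y\mid\mathbf x)\ge p_1^2p_2^{3m}$.

On input $\mathbf x'$, the first and third reports of each block come from the same stored response. They differ in $\mathbf y$, so Step 2 must change at least one of them. Thus $P_h(\mathbf y\mid\mathbf x')\le(p_2^2q_2)^m$.

The ratio is at least $p_1^2b^m$, which is unbounded in $m$. $\square$

In particular, [1, Theorem 3.5] would be false if the shuffle in Definition 2.2 were allowed to be an arbitrary reordering.

## 4 Theoretical Comparison

Table 1 lists what each proof relies on.

| Proof | Conclusion | Ingredients |
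|---|---|---|
| [1, Theorem 3.5] | Definition 2.2 with $g\epsilon_\infty$ | Single-report theorem, sequential composition [3], post-processing |
| Theorem 3.2(a) | Definition 2.2 with $0$ | Uniformity of the shuffle |
| [2, Theorem 4] | Same pattern, one round of noise, for counters | Single-report LDP, multiplied over $w$ independent responses |
| Theorems 3.1 and 3.2(b) | Same pattern with any second round; whole memory | Bound (1), one change of variable |

*Table 1: Comparison of the proofs.*

For the theorem as stated, our proof removes every ingredient of the original. It also avoids a delicate step. The reports depend on the input through its pattern as well as through the memory, so post-processing alone does not transfer a bound from the memory to the reports. Proposition 3.4 shows that this dependence matters.

For the same-pattern bound, the proof in [2] is also short, and our gain over it is modest. We need no single-report result, the second round requires no separate step, and the independence of the stored responses enters only through (1).

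The last point lets the argument work where there are no independent responses to compose. Let $g=2$, and let the full table be the identity with probability $p_1$ and the swap with probability $q_1$. This is the remembered masking bit of Naor and Vexler [7], applied to the hash. Each entry has the same distribution as in LOLOHA. The possible tables are the injective ones, and each has probability $p_1$ or $q_1$. Hence $\mu(T)\le e^{\epsilon_\infty}\mu(T\circ\pi)$, and the proof of Theorem 3.1 gives $\epsilon_\infty$ in place of $2\epsilon_\infty$. The price is that the two cells never share a response.

**The other theorems of [1].** The two single-report guarantees are by-products of Section 3.

The guarantee for Step 1 [1, Theorem 3.3] is our Theorem 3.1 with $\tau=1$ and $R$ the identity.

For a full report [1, Theorem 3.4], take $m=1$ in (2). The definition of $b$ gives $ab+1=e^{\epsilon_1}(a+b)$, so
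$$1\le\frac{ab+g-1}{a+b+g-2}=\frac{e^{\epsilon_1}(a+b)+g-2}{a+b+g-2}\le e^{\epsilon_1}.$$
A single report is therefore $\epsilon_1$-LDP. The general impossibility statement [1, Theorem 3.1] serves there as motivation, and we neither use nor reprove it.

## 5 Related Work

Erlingsson, Pihur and Korolova [4] introduced memoization with a second round of noise. Arcolezi et al. [1] combined it with local hashing [8]. The protocol, Definition 2.2 and the constant $g\epsilon_\infty$ are theirs.

The closest earlier result is that of Ding, Kulkarni and Yekhanin [2, Theorem 4]. For their memoized one-bit mechanism, two users whose rounded sequences share a pattern with $w$ distinct values are indistinguishable up to a factor $e^{w\epsilon}$. They also remark that this extends to histograms. Theorem 3.1 is the analogue for LOLOHA, and we do not claim this form of guarantee as new. That memoization leaves patterns exposed is pointed out in [2] and by Joseph et al. [5]. Proposition 3.4 is an explicit instance on the inputs of Definition 2.2.

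Zhang and Kifer [10] developed randomness alignment, which proves privacy through an injection between the coins of two executions. Here the injection is $T\mapsto T\circ\pi$. Naor and Vexler [7, Theorem 4.3] showed that chaining a $(\ln a)$-LDP mechanism with a $(\ln b)$-LDP mechanism is $\ln\frac{ab+1}{a+b}$-LDP, which also yields the single-report bound above.

To our knowledge, it has not been noted before that every mechanism satisfies Definition 2.2 with parameter $0$.

## 6 Conclusion and Perspectives

The longitudinal privacy theorem of LOLOHA, as stated, follows from the uniformity of a shuffle. Its quantitative content follows because all tables have the same probability up to a factor $e^{g\epsilon_\infty}$, and relabeling the input only permutes them. The constant is optimal. The relabeling also applies to correlated tables, which suggests asking, for $g>2$, which distribution on tables with GRR marginals gives the smallest loss.
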